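# Negative Cycles and Robust Exponential Sensitivity in Exploratory Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu showed that a positive feedback cycle can make an entropy-regularized time-inconsistent equilibrium exponentially sensitive in the inverse temperature $1/\tau$, at a model where all actions are tied. We study what happens away from such models, in the multidimensional version of Wu's affine diffusion. If the feedback graph has no negative cycle, exponential amplification is exceptional. On average over a cube of reward parameters, errors are amplified at most polynomially in $1/\tau$.

With negative cycles this can fail. In one sufficiently large dimension we construct an open set of parameters on which every model has susceptibility $e^{\Theta(1/\tau)}$ at every small temperature. For any absolutely continuous prior on this set and data of root-$n$ resolution, no estimator recovers the initial policy below temperature $c/\log n$. On the same set, the right-endpoint rule for the nonlinear equilibrium needs $e^{\Theta(1/\tau)}$ steps to reach a small fixed accuracy uniformly in time.

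## 1. Introduction

In an exploratory equilibrium, each temporal self plays a Gibbs response at temperature $\tau$ to the later selves. Huang, Yu, and Zhang [4] proved well-posedness and convergence of policy iteration at fixed temperature. Wang, Yu, Zhang, and Zhou [13] obtained unregularized equilibria as vanishing-entropy limits.

Wu [14] studied the conditioning of these equilibria. In Wu's examples an acyclic feedback graph gives a power of $1/\tau$, a positive cycle gives $e^{c/\tau}$, and a negative return damps the response. In a scalar affine model, the plug-in policy breaks down at a temperature of order $1/\log n$. Along a cyclic Perron mode, an $N$-step grid reproduces the linear response exactly when $N\tau^2\to\infty$.

The exponential lower bounds in [14] are obtained at a tied model, or at models converging to one. One may therefore hope that polynomially many samples and time steps suffice for almost every model. We prove this for graphs without negative cycles and disprove it in general. Throughout, we use the $d$-dimensional version of Wu's affine model, with binary or uniformly distributed reference actions and an arbitrary feedback matrix $K$.

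Suppose first that $K$ has no negative cycle, as is the case for every $K\ge0$. After averaging over the other reward parameters, an error $\delta$ changes the mean action by $O(\tau^{-L}\delta)$. Here $L$ is the length of the longest path of strongly connected components. In particular, an irreducible nonnegative $K$ causes no loss in $\tau$ on average.

Our main result gives a dimension $d$ and, for every horizon, an open set $\mathcal O$ of parameters with three properties.

- Every model in $\mathcal O$ has susceptibility between $e^{c/\tau}$ and $e^{C/\tau}$ for all small $\tau$, in one fixed direction (Theorem 5.2).
- Under any absolutely continuous prior on $\mathcal O$, every estimator based on root-$n$ data fails when $\tau_n\le c/\log n$. The plug-in estimator succeeds when $\tau_n\ge C/\log n$ (Theorem 5.3).
- For every model in $\mathcal O$, all small $\tau$, and every $N\le e^{c/\tau}$, the nonlinear right-endpoint rule has uniform-in-time error at least $c$ (Theorem 6.1).

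Thus the $1/\log n$ barrier cannot be removed by discarding exceptional models or by changing the estimator. Nor does the mesh condition $N\tau^2\to\infty$ extend to all nonlinear equilibria. The terminal scores of these models are strictly separated. The equilibrium itself drives the score to within $O(\tau)$ of a tie, where it moves chaotically on the time scale $\tau$.

Several ingredients are borrowed. The cascade decomposition of systems without negative cycles appears in [2]. The attractor is a version of Smale's solenoid [11], and placing such an attractor on oscillating carriers follows Kuznetsov [7]. The approximation argument is that of [8]. Prescribed or chaotic dynamics have been realized in neural networks [3], Lotka–Volterra systems [6], and learning in games [1, 10]. Here the attractor must also survive all small perturbations of $K$, capture an orbit that starts at distance of order $1/\tau$, and amplify parameter and grid errors without cancellation.

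Section 2 derives the score equation, and Section 3 proves the average upper bound. Section 4 constructs the attractor. Sections 5 and 6 prove the lower bounds.

## 2. The coupled affine model and its score equation

Let $\mu_0$ be uniform on $\{-1,1\}$ or on $[-1,1]$, and put $\mu=\mu_0^{\otimes d}$. The mean of the exponential tilt of $\mu_0$ is $\ell(z)=\tanh z$ or $\ell(z)=\coth z-1/z$, respectively. It acts componentwise on vectors.

In both cases $\ell$ is odd and analytic, $0<\ell'\le1$, $\ell''$ is bounded, $\ell(\infty)=1$, and $\ell'(\infty)=0$. Every odd Taylor coefficient at zero is a nonzero multiple of a Bernoulli number $B_{2k}$, hence is nonzero. Put $v=\ell'(0)$.

Fix $T,\sigma>0$. The parameter is $\theta=(K,h,\varepsilon)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^d$. A relaxed policy $\pi$ with mean action $m^\pi$ drives $dX_s=m^\pi(s,X_s)\,ds+\sigma\,dW_s$. The self with reference state $y$ evaluates
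$$
V^\pi(y;t,x)=\mathbb E_{t,x}\Big[\int_t^T\big\{(X_s-y)\cdot(Km^\pi+h)-\tau\operatorname{KL}(\pi\Vert\mu)\big\}\,ds+\varepsilon\cdot X_T\Big].
$$
As in [14], $\pi$ is an equilibrium if
$$
\pi(t,x,da)\propto\exp\big\{a\cdot D_xV^\pi(y;t,x)|_{y=x}/\tau\big\}\,\mu(da).
$$
The binary case with $d=1$, $K>0$, and $h=0$ is the model of [14, Section 5.1]. Adding an immediate reward $c\cdot a$ has the same effect on the policy as replacing $\varepsilon$ by $\varepsilon+c$.

**Proposition 2.1 (Score equation).** There is exactly one equilibrium whose value is a mild solution of the evaluation equation with $|D_xV|\le C(1+|x-y|)$. It is state independent, and its mean is
$$
m_\tau^\theta(t)=\ell(Z(t)/\tau),\qquad Z'+K\ell(Z/\tau)+h=0,\qquad Z(T)=\varepsilon. \tag{2.1}
$$

*Proof.* Substitute $V=Z(t)\cdot(x-y)+\varepsilon\cdot y+c(t)$ in the evaluation equation. The coefficient of $x-y$ gives $Z'+Km+h=0$, and the remaining terms determine $c$. The score is $a\cdot Z$, so $m=\ell(Z/\tau)$. The resulting ODE is globally Lipschitz.

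For a second equilibrium $\widetilde V$ in the class, put
$$
e(t)=\sup_{x,y}\frac{|D_x(V-\widetilde V)(y;t,x)|}{1+|x-y|}.
$$
The mean and entropy of a Gibbs law are Lipschitz on bounded sets of scores. The sources in the two heat equations therefore differ by at most $C_\tau e(s)(1+|x-y|)$. The heat-kernel gradient bound gives $e(t)\le C_\tau\int_t^T(s-t)^{-1/2}e(s)\,ds$, and iteration gives $e=0$. ∎

The rescaled score $\xi(s)=Z(T-\tau s)/\tau$ solves
$$
\xi'=K\ell(\xi)+h,\qquad \xi(0)=\varepsilon/\tau,\qquad m_\tau^\theta(0)=\ell(\xi(T/\tau)). \tag{2.2}
$$
The $N$-step right-endpoint rule for (2.1) is Euler's method for (2.2) with step $\Delta=T/(N\tau)$. Let $\xi^\Delta$ be the Euler polygon, let $\underline s=\Delta\lfloor s/\Delta\rfloor$, and define
$$
m_{\tau,N}^\theta(T-\tau s)=\ell(\xi^\Delta(\underline s)).
$$
Its linearization at $h=\varepsilon=0$ is the rule of [14, Proposition 6.1], without the damping factor.

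From now on $0<\tau\le1$ and $\theta$ lies in a bounded set. Call an absolutely continuous $\widetilde Z$ a *$\delta$-solution* if
$$
|\widetilde Z(T)-\varepsilon|\le\delta,\qquad |\widetilde Z'+K\ell(\widetilde Z/\tau)+h|\le\delta\quad\text{a.e.}
$$
The score of any other parameter $\theta'$ is a $C|\theta-\theta'|$-solution. In the original variables, the Euler polygon is a $C/(N\tau)$-solution, and its Gibbs mean is within $C/(N\tau)$ of $m_{\tau,N}^\theta$. Gronwall's inequality gives
$$
\sup_t|\ell(\widetilde Z(t)/\tau)-m_\tau^\theta(t)|\le e^{C/\tau}\delta. \tag{2.3}
$$

## 3. Feedback graphs without negative cycles

Draw an edge $j\to i$ when $i\ne j$ and $K_{ij}\ne0$. A directed cycle is *negative* if the product of its entries is negative. Diagonal entries are unrestricted. Contract each strongly connected component to a point, and let $L$ be the number of edges in a longest path of the resulting acyclic graph.

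**Theorem 3.1 (Polynomial conditioning on average).** Suppose $K$ has no negative cycle. Fix a cube $Q\subset\mathbb R^{2d}$ with sides parallel to the axes, and let $\langle\cdot\rangle$ denote the average over $(h,\varepsilon)\in Q$. There are continuous functions $e_{\delta,\tau}(t;h,\varepsilon)$ such that every $\delta$-solution satisfies
$$
|\ell(\widetilde Z(t)/\tau)-m_\tau^\theta(t)|\le e_{\delta,\tau}(t;h,\varepsilon),
\qquad\text{and}\qquad
\sup_t\langle e_{\delta,\tau}(t)\rangle\le C\tau^{-L}\delta .
$$
The constant depends only on $K$, $T$, and $Q$.

*Proof.* Choose a root in each component. Give each vertex of that component the sign of a directed path from the root to it. This is well defined, since every closed directed walk is positive. Multiply the coordinates by these signs. Because $\ell$ is odd, the equation keeps its form, and now $K_{ij}\ge0$ for distinct $i,j$ in the same component.

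Use the reversed time $u=T-t$. Fix a component $I$ and put $p=(h_I,\varepsilon_I)$. Let $m_I(u;p)$ be its exact mean. The exact input from upstream components does not depend on $p$.

Suppose that majorants $e_J$ have been constructed for the components $J$ with an edge into $I$, and that they depend only on upstream parameters. For a sufficiently large $C$, set
$$
\delta_I=\delta+\frac C\tau\sum_{J\to I}\int_0^Te_J(u)\,du .
$$
Given a $\delta$-solution with mean $\widetilde m$, put
$$
\widehat Z_I(u)=\widetilde Z_I(u)-\sum_{J\to I}\int_0^uK_{IJ}(\widetilde m_J-m_J).
$$
Then $\widehat Z_I$ solves the equation of block $I$, with the exact upstream input, up to a defect and an initial error of size at most $\delta_I$. Also $|\ell(\widehat Z_I/\tau)-\widetilde m_I|\le\delta_I$.

For a Lipschitz system whose $i$th component is nondecreasing in all the other coordinates, subsolutions stay below solutions and supersolutions stay above them. This is Kamke's comparison theorem [12]. It gives, componentwise,
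$$
m_I(u;p-\delta_I\mathbf 1)\le\ell(\widehat Z_I(u)/\tau)\le m_I(u;p+\delta_I\mathbf 1),
$$
and the same bounds hold for $m_I(u;p)$. We may therefore take
$$
e_I(u)=\delta_I+\sum_{i\in I}\big\{m_i(u;p+\delta_I\mathbf 1)-m_i(u;p-\delta_I\mathbf 1)\big\}.
$$

Integrate over $p$, noting that $\delta_I$ does not depend on $p$. Each summand becomes the difference of the integrals of a function bounded by one over two translates of a cube. Their symmetric difference has volume at most $C\delta_I$. Hence $\langle e_I(u)\rangle\le C\langle\delta_I\rangle$. Induction along the acyclic graph proves the theorem with $e_{\delta,\tau}=\sum_Ie_I$. ∎

**Corollary 3.2 (Average statistical and mesh errors).** In this setting, suppose that $\mathbb E_\theta|\widehat\theta_n-\theta|^2\le C/n$ uniformly on $Q$. Then
$$
\big\langle\mathbb E_\theta|m_\tau^{\widehat\theta_n}(0)-m_\tau^\theta(0)|\big\rangle\le\frac{C}{\tau^{L}\sqrt n},
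\qquad
\big\langle\sup_t|m_{\tau,N}^\theta(t)-m_\tau^\theta(t)|^2\big\rangle\le\frac C{N\tau^{L+2}}.
$$

*Proof.* The event $|\widehat\theta_n-\theta|>2^j/\sqrt n$ has probability at most $C4^{-j}$. Apply the theorem on each dyadic range and sum.

For the second bound, apply it to the Euler polygon and integrate in time. A bounded nonnegative $C/\tau$-Lipschitz function $e$ satisfies $(\sup e)^2\le C\tau^{-1}\int_0^Te$. ∎

The estimate of $K$ need not respect its sign pattern. In Wu's scalar model $L=0$, so the average plug-in error is $O(n^{-1/2})$ under every cooling schedule.

## 4. An expanding attractor in the score equation

### 4.1. Cone conditions

Let $\omega$ be a continuous field of covectors, and define the convex cones $\mathcal C_p=\{u:|u|\le4\omega_p(u)\}$. For a smooth family of maps $\Phi_\vartheta$, write $\Phi=\Phi_0$. Dots denote $\vartheta$-derivatives at zero.

The family satisfies the *cone conditions* on a compact set $\mathcal N$ if the following hold for all $p\in\mathcal N$, with $q=\Phi(p)$.

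- **(C1)** $q\in\operatorname{int}\mathcal N$.
- **(C2)** For nonzero $u\in\mathcal C_p$, the vector $u^+=D\Phi(p)u$ satisfies
$$
|u^+|<4\omega_q(u^+),\qquad \omega_q(u^+)^2>(4+2\|D\Phi(p)\|)\,\omega_p(u)^2 .
$$
- **(C3)** $|\dot\Phi(p)|<4\omega_q(\dot\Phi(p))$.

Two families are *$\eta$-close* if their values of $\Phi$, $D\Phi$, and $\dot\Phi$ differ by less than $\eta$ on $\mathcal N$. By compactness, the cone conditions pass to all sufficiently close families.

We identify $\mathbb R^8$ with $\mathbb C^4$. Matrices and $\ell$ act on the real coordinates.

**Lemma 4.1 (A rotation-invariant solenoid).** There are an integer $M$, matrices $B\in\mathbb R^{M\times8}$ and $E\in\mathbb R^{8\times M}$, a time $P>0$, a covector field $\omega$, and a nonempty compact set $\mathcal N_0\subset\mathbb C^4$ such that the time-$P$ maps $\overline\Phi_\vartheta$ of
$$
z'=(\vartheta-1)z+\frac1{2\pi}\int_0^{2\pi}e^{-i\alpha}E\ell(Be^{i\alpha}z)\,d\alpha \tag{4.1}
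$$
satisfy the cone conditions on $\mathcal N_0$.

*Proof. Step 1: a hyperbolic flow.* Let $\chi:\mathbb C\to\mathbb C$ be smooth, with $\chi(p)=p^2/|p|^2$ for $|p|\ge1/4$. For small $\kappa>0$, the map
$$
\Sigma(p_1,p_2)=(\chi(p_1)+\kappa p_2,\ \kappa p_1)
$$
is a diffeomorphism of $\mathbb C^2$. It maps $\mathcal T=\{1/2\le|p_1|\le3/2,\ |p_2|\le1\}$ into its interior.

On the attractor $\bigcap_{k\ge0}\Sigma^k(\mathcal T)$ we have $|p_1|=1+O(\kappa)$. In an orthonormal frame beginning with the angular direction of $p_1$, the derivative is $\operatorname{diag}(2,0,0,0)+O(\kappa)$. A narrow cone about the first axis is mapped strictly into itself and expanded, and the inverse map expands the complementary cone. By the cone criterion [5, Section 6.4], the attractor is hyperbolic. Its unstable bundle is one-dimensional, and $d\arg p_1$ gives it an invariant orientation.

The map $\Sigma$ is isotopic to the identity: scale $\chi$ to zero and use the connectedness of $GL_2(\mathbb C)$. It is therefore the period map of a smooth $2\pi$-periodic vector field. Replace time by $\arg p_3$, where $(\arg p_3)'=1$ and $|p_3|'=1-|p_3|$. This gives an autonomous field $G$ on an open subset of $\mathbb C^3$, with a compact hyperbolic attractor $\Lambda_0$.

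Let $e$ be its positively oriented unit unstable vector. Let $\omega^0$ be the covector that vanishes on the stable and flow directions and has $\omega^0(e)=1$. Both are continuous on $\Lambda_0$.

*Step 2: symmetry and the radial direction.* By smoothing a large multiple of $e$, choose a smooth field $\widetilde e$ with $\omega_p^0(p+\widetilde e(p))\ge1$ on $\Lambda_0$. The map
$$
(p,\varrho,\alpha)\longmapsto z=e^{i\alpha}\big(p-(\varrho-1)\widetilde e(p),\ \varrho\big)\in\mathbb C^4
$$
is injective with invertible derivative on $\Lambda_0\times\{1\}\times S^1$. Hence it is a diffeomorphism near that set. Let $\Lambda$ be the image of the set.

Push forward the system $p'=G(p)$, $\varrho'=1-\varrho$, $\alpha'=0$, and multiply by a rotation-invariant cutoff equal to one near $\Lambda$. We obtain a smooth compactly supported field $F$ with $F(e^{i\alpha}z)=e^{i\alpha}F(z)$. The invariant set $\Lambda$ is asymptotically stable for its flow $\psi^s$.

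Transport $e$ and $\omega^0$ to $\Lambda$, and call the covector $\omega$. The derivative of the forward flow is bounded on $\ker\omega$. Thus, uniformly on $\Lambda$ and for $s\ge0$,
$$
D\psi^s(z)u=J_s(z)\,\omega_z(u)\,e(\psi^sz)+O(|u|),\qquad J_s(z)\ge c\exp(cs). \tag{4.2}
$$
The radial vector $z$ has coordinates $(p+\widetilde e(p),1,0)$, so $\omega_z(z)\ge1$ on $\Lambda$.

Consider the time-$P$ maps of $F(z)+\vartheta z$. For $u\in\mathcal C_z$, (4.2) gives $u^+=\omega_z(u)\{J_Pe+O(1)\}$, while $\|D\psi^P\|=O(J_P)$. The parameter derivative is
$$
\int_0^PD\psi^{P-s}(\psi^sz)\,\psi^sz\,ds=J'e+O(P),\qquad J'\ge \exp(cP)-1 .
$$
Hence (C2) and (C3) hold on $\Lambda$ for large $P$. Extend $\omega$ continuously. The two conditions then hold near $\Lambda$, and asymptotic stability supplies an arbitrarily small compact neighborhood $\mathcal N_0$ satisfying (C1).

*Step 3: approximation.* On a centered ball, the $C^1$-closed span of the functions $z\mapsto\ell(b\cdot z)$ contains
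$$
\partial_t^k\ell(t\,b\cdot z)|_{t=0}=\ell^{(k)}(0)(b\cdot z)^k .
$$
Powers of linear forms span the homogeneous polynomials of each degree. The closed span therefore contains all odd polynomials, and hence all odd $C^1$ functions.

Approximate the odd field $F(z)+z$ by $E\ell(Bz)$ in $C^1$, on a centered ball whose interior contains $\psi^{[0,P]}(\mathcal N_0)$. Averaging over rotations does not increase the error. Thus (4.1) inherits the cone conditions. ∎

### 4.2. Realization by a feedback matrix

Fix $z^*\in\operatorname{int}\mathcal N_0$. For positive constants $b^*,\lambda,\Omega,\rho,\gamma$, consider the following system on $\mathbb R^8\times\mathbb R^M\times\mathbb R$:
$$
z'=(i\Omega-1+\vartheta)U+EY,\qquad \beta'=-\lambda Y,\qquad \xi_0'=-\gamma m_0, \tag{4.3}
$$
where
$$
m_0=\ell(\xi_0),\qquad U=\frac{\ell(\rho z)-m_0\ell(\rho z^*)}{v\rho},\qquad Y=\ell(Bz+\beta)-m_0\ell(b^*)\mathbf 1 .
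$$
In the linear coordinates $\xi=(\xi_0,\rho z,Bz+\beta)$, the right-hand side is linear in $\ell(\xi)$. So (4.3) is a score equation
$$
\xi'=(K_*+\vartheta H)\ell(\xi),\qquad d=M+9.
$$
We measure vectors in the coordinates $(z,\beta,\xi_0)$, and write $\zeta=(z,\beta)$.

The coordinate $\xi_0$ is a timer. While it is large, $m_0$ is close to one and $\zeta$ is held near
$$
\zeta^*=(z^*,\beta^*),\qquad \beta^*=b^*\mathbf 1-Bz^* .
$$
After the timer expires, $z$ rotates quickly, $\beta$ relaxes to zero, and the amplitude of $z$ follows (4.1). We treat the two phases in turn. Let $f_1(\zeta)$ be the right-hand side of the first two equations of (4.3) with $m_0=1$ and $\vartheta=0$.

**Lemma 4.2 (The holding phase).** There is $b^*$, depending only on $B$, $E$, and $\ell$, such that the following hold for all $\lambda,\Omega>0$ and all sufficiently small $\rho$.

1. Every eigenvalue of $Df_1(\zeta^*)$ has negative real part.
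2. For each $r>0$ there are $\iota,C_r>0$ such that every absolutely continuous path with $|\zeta'-f_1(\zeta)|\le\iota$ satisfies $|\zeta(s)-\zeta^*|\le r$ for $s\ge C_r(1+|\zeta(0)|)$.

*Proof.* Let $\Psi$ be the function with $\nabla\Psi=U$ and $\Psi(z^*)=0$. When $\rho|z^*|\le1$,
$$
|U|\asymp\min\{|z-z^*|,\rho^{-1}\},\qquad \Psi\asymp|z-z^*|\,|U|,
$$
with constants depending only on $\ell$. Multiplication by $i$ is skew-symmetric, so along the path
$$
\Psi'\le-|U|^2+|U|\,(\|E\||Y|+\iota).
$$
Put $a_0=2\sqrt M\|E\|+1$. For small $\rho$ and $0<a\le a_0$, we obtain the following implication, with $C_0$ depending only on $\ell$.

(a) If $\|E\||Y|+\iota\le a$ from some time on, then $|z-z^*|\le C_0a$ after a further time $O_a(1+|z|)$.

Next, suppose that $|z-z^*|\le A$ and $|\beta_j-\beta_j^*|\ge2\|B\|A$. Then $Y_j$ has the sign of $\beta_j-\beta_j^*$ and is bounded away from zero. This gives a second implication.

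(b) If $|z-z^*|\le A$ from some time on, and $\iota$ is small in terms of $A$, then $|\beta-\beta^*|_\infty\le2\|B\|A$ after a further time $O_A(1+|\beta|)$.

Let $A_0=C_0a_0$. For $A\le A_0$, the conclusion of (b) implies
$$
|Y|\le3\sqrt M\|B\|A\sup_{|t-b^*|\le3\|B\|A_0}\ell'(t).
$$
Choose $b^*$ so large that this forces $C_0\|E\||Y|\le A/4$.

Since $|Y|\le2\sqrt M$ always, (a) first gives the bound $A_0$. During this stage $\beta$ grows at most linearly in time. Each later application of (b) and then (a) halves $A$, provided $C_0\iota\le A/4$. Finitely many rounds prove the second assertion.

For the first assertion, enlarge $b^*$ so that $k=\ell'(b^*)$ satisfies $k\|EB\|<1$. Consider the limit of $Df_1(\zeta^*)$ as $\rho\to0$, and let $\mathsf J$ be the real matrix of multiplication by $i$. An eigenvector $(u,w)$ with eigenvalue $s$, $\operatorname{Re}s\ge0$, would satisfy
$$
w=-\frac{\lambda k}{s+\lambda k}Bu,\qquad (s+1-\Omega\mathsf J)u=\frac{ks}{s+\lambda k}EBu .
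$$
In the second equation the left side has norm at least $|u|$, and the right side has norm at most $k\|EB\||u|$. Thus $u=w=0$. The spectral condition persists for small $\rho$. ∎

Fix this $b^*$. The second phase uses an elementary singular limit twice.

**Lemma 4.3 (Fast relaxation).** Consider a smooth system $a'=G_0(a,\beta)$, $\beta_j'=-\lambda G_j(a,\beta_j)$, where $G_j(a,0)=0$ and $\partial_{\beta_j}G_j>0$ for $j\ge1$. Suppose that $a$ stays bounded on $[0,P]$, uniformly in $\lambda$ and over a compact set of initial data. As $\lambda\to\infty$, the time-$P$ map converges in $C^1$ on that set to $(a,\beta)\mapsto(\phi(a),0)$, where $\phi$ is the time-$P$ map of $a'=G_0(a,0)$. The $a$-component converges uniformly on $[0,P]$.

*Proof.* On the relevant compact set, $\partial_{\beta_j}G_j\ge c$ and $|\partial_aG_j|\le C|\beta_j|$. Hence $|\beta(s)|\le Ce^{-c\lambda s}$. A solution of the variational equation with unit initial value satisfies
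$$
|\delta\beta(s)|\le Ce^{-c\lambda s}\Big(1+\lambda s\sup_{[0,s]}|\delta a|\Big).
$$
Gronwall's inequality bounds $\delta a$ uniformly. Thus $\beta$ and $\delta\beta$ have $L^1$ norms $O(1/\lambda)$ and tend to zero at time $P$. A second application of Gronwall's inequality gives the convergence of $a$ and $\delta a$. ∎

For $R\ge1$, put
$$
\mathcal N=\mathcal N_0\times\{|\beta|_\infty\le|\beta^*|_\infty+1\}\times[-R,R],
$$
and let $\omega$ depend on, and act on, the $z$-component only. The family $\Phi_\vartheta^\infty(z,\beta,\xi_0)=(\overline\Phi_\vartheta(z),0,0)$ satisfies the cone conditions on $\mathcal N$.

We can therefore fix $\eta>0$ and $C_1$, independent of $R$, with the following property. Every family $\eta$-close to $\Phi^\infty$ satisfies the cone conditions, has $\|D\Phi\|\le C_1$, and obeys
$$
|u-\dot\Phi(p)|\le3\eta\quad\Longrightarrow\quad u\in\mathcal C_{\Phi(p)}\ \text{ and }\ \omega_{\Phi(p)}(u)\ge\eta . \tag{4.4}
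$$

For a flow $\varphi^s$, define
$$
\mathcal R(p)=-\int_0^PD\varphi^{P-s}(\varphi^sp)\,\frac{d^2}{ds^2}\varphi^s(p)\,ds .
$$
The leading error of Euler's method over time $P$ is $\Delta\mathcal R/2$.

**Proposition 4.4 (The expanding phase).** One can fix $\lambda$, $\Omega\ge2$, and $\rho$, with $\rho$ as small as Lemma 4.2 requires, so that the following holds. For every $R\ge1$ and all sufficiently large $\gamma$, the time-$P$ maps of (4.3) are $\eta$-close to $\Phi^\infty$, and
$$
|\Omega^{-2}\mathcal R-\dot\Phi|<\eta\quad\text{on }\mathcal N. \tag{4.5}
$$

*Proof.* Treat $\vartheta$ as a constant state variable and take four successive limits. Each gives $C^1$ convergence of the time-$P$ maps on compact sets.

1. As $\gamma\to\infty$, Lemma 4.3 replaces $m_0$ by zero.
2. As $\rho\to0$, $U$ converges to $z$ locally in $C^1$.
3. Put $z=e^{i\Omega s}a$, and let $\Omega\to\infty$ through multiples of $2\pi/P$. The field is smooth and periodic in $\Omega s$. The averaging theorem [9, Chapter 2] states that its solutions converge on bounded time intervals to those of the phase-averaged field. We apply it to the system together with its variational equation.
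4. The averaged equation for $\beta_j$ is $\beta_j'=-\lambda G_j(a,\beta_j)$, where
$$
G_j(a,\beta_j)=\frac1{2\pi}\int_0^{2\pi}\ell\big((Be^{i\alpha}a)_j+\beta_j\big)\,d\alpha .
$$
Oddness gives $G_j(a,0)=0$, and $\partial_{\beta_j}G_j>0$. As $\lambda\to\infty$, Lemma 4.3 leaves (4.1).

Choosing $\lambda,\Omega,\rho,\gamma$ in this order proves the closeness. Only the last choice depends on $R$.

For (4.5), keep $\lambda$ fixed. The implied constants below are independent of $\Omega$ and $R$, once $\rho$ is small and $\gamma$ is large. The first two limits show that $z$ and $U$ are $O(1)$ on $[0,P]$. With $\Omega\rho^2\le1$,
$$
U'=i\Omega U+O(1+|m_0'|),\qquad Y'=O(\Omega+|m_0'|).
$$
Consequently,
$$
-\zeta''=\Omega^2(U,0)+O(\Omega)(1+|m_0'|).
$$
The first term contributes exactly $\Omega^2\dot\Phi$ to $\mathcal R$. The $\zeta$-Jacobian is a skew-symmetric matrix plus $O(1)$, so its propagator is $O(1)$ on $[0,P]$. Since $\int|m_0'|\le1$, the second term contributes $O(\Omega)$.

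The remaining forcing is $-\xi_0''=\gamma m_0'$. It generates a timer variation $w$ with
$$
w'=-\gamma\ell'(\xi_0)w+\gamma m_0',\qquad w(0)=0 .
$$
Hence $\int\ell'(\xi_0)|w|\le\int|m_0'|\le1$. This variation enters the $\zeta$-equation as $O(\Omega)\ell'(\xi_0)w$, and so contributes $O(\Omega)$. Finally, $|w(P)|\le C_R\gamma^2e^{-c_R\gamma P}\to0$ as $\gamma\to\infty$. Thus $\mathcal R=\Omega^2\dot\Phi+O(\Omega)$, which gives (4.5) for large $\Omega$. ∎

## 5. Exponential susceptibility and the statistical barrier

For a bounded open neighborhood $\mathcal V$ of $(K_*,0)$ and a small $\varsigma>0$, put
$$
\mathcal O_\varsigma=\big\{(K,h)\in\mathcal V,\quad \varsigma<\varepsilon_0<2\varsigma,\quad \varsigma^2<\varepsilon_j<2\varsigma^2\ \ (1\le j<d)\big\}.
$$
At a point of this set, dots denote derivatives along $K+\vartheta H$. The maps $\Phi_\vartheta$ and $\mathcal R$ now refer to the corresponding equation (2.2).

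**Lemma 5.1 (Entry from infinity).** One can choose $R$, $\gamma$, and $\mathcal V$ so that the conclusions of Proposition 4.4 hold on $\overline{\mathcal V}$ and the following is true. For each sufficiently small $\varsigma$ and all sufficiently small $\tau$, uniformly on $\mathcal O_\varsigma$, the timer first reaches $R$ at a time $s_*\le C\varsigma/\tau$. The point $p_0=\xi(s_*)$ lies in $\mathcal N$, and
$$
C_1|\dot p_0|\le\eta,\qquad |\ddot p_0|+|\dot s_*|+|\ddot s_*|\le e^{C\varsigma/\tau}.
$$
The constant $C$ is independent of $\varsigma$.

*Proof.* We choose a small radius $r$, and then $R$, $\gamma$, $\mathcal V$, and $\varsigma$, in this order. Require $1-\ell(R)\le r$. The conclusions of Proposition 4.4 persist on a small $\mathcal V$, because they are strict inequalities on a compact set.

Shrink $\mathcal V$ so that $\xi_0'<0$ for $\xi_0\ge1/2$, and $\gamma/2\le-\xi_0'\le2\gamma$ for $\xi_0\ge R$. This bounds $s_*$. Until time $s_*$, use the independent variable
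$$
\widehat s=\frac{\varepsilon_0/\tau-\xi_0}{\gamma}\in[0,S],\qquad S=\frac{\varepsilon_0/\tau-R}{\gamma}.
$$
Neither $S$ nor $\zeta(0)$ depends on $K$. The equation becomes
$$
\frac{d\zeta}{d\widehat s}=\Xi_{K,h}(\ell(\xi)), \tag{5.1}
$$
where $\Xi_{K,h}$ is a ratio of affine functions.

At $(K_*+\vartheta H,0)$, this field is $1/m_0$ times the $\zeta$-field of (4.3), and it does not involve $\gamma$. For large $R$ and small $\mathcal V$, it is therefore as close as we wish to $f_1$ in $C^1$, uniformly in $\zeta$. Since $|\zeta(0)|\le C\varsigma^2/\tau$, Lemma 4.2 gives
$$
|\zeta-\zeta^*|\le r\quad\text{on }[S_0,S],\qquad S_0=C(1+\varsigma^2/\tau).
$$
In particular, $p_0\in\mathcal N$ if $r$ is small.

Take a quadratic Lyapunov function for $Df_1(\zeta^*)$. For small $r$, it shows that (5.1) is contracting on this ball. Both variations and differences of solutions have propagators bounded by $C_2e^{-c_2(\widehat s-\widehat s')}$. The constants $C_2$, $c_2$, and $C_3$ below do not depend on $r$, $R$, or $\gamma$.

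On the ball, the parameter forcing in (5.1) is $O(|U|)=O(r)$. Use Gronwall's inequality on $[0,S_0]$ and contraction afterwards. This gives
$$
|\dot p_0|\le C_2e^{CS_0-c_2(S-S_0)}+C_3r .
$$
Choose $r$ with $C_1C_3r\le\eta/2$. The time $S$ has order $\varsigma/\tau$, whereas $S_0$ has order $\varsigma^2/\tau$. So for small $\varsigma$ the first term tends to zero with $\tau$.

The field in (5.1) has bounded first and second derivatives. The remaining bounds follow from Gronwall's inequality on $[0,S]$ and the identity $s_*=\int_0^S\gamma|\xi_0'|^{-1}d\widehat s$. ∎

**Theorem 5.2 (Exponential susceptibility on an open set).** For either choice of $\mu_0$, there are a dimension $d$ and a matrix $H$ with the following property. For every $T,\sigma>0$ there are a nonempty bounded open set $\mathcal O$ of parameters and constants $c,C,\tau_0>0$ such that, for all $\theta\in\mathcal O$ and $0<\tau\le\tau_0$, the curve $\Gamma(\vartheta)=m_\tau^{(K+\vartheta H,h,\varepsilon)}(0)$ satisfies
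$$
e^{c/\tau}\le|\Gamma'(0)|\le e^{C/\tau},\qquad |\Gamma''(0)|\le C|\Gamma'(0)|^2 . \tag{5.2}
$$
Moreover, the interval $I=[0,(8C|\Gamma'(0)|)^{-1}]$ has length at most $e^{-c/\tau}$, and
$$
|\Gamma(\vartheta)-\Gamma(\vartheta')|\ge\frac{|\vartheta-\vartheta'|}{16C|I|}\qquad(\vartheta,\vartheta'\in I). \tag{5.3}
$$

Thus, at every point of $\mathcal O$, an exponentially small change of $K$ moves the initial mean action by a fixed amount.

*Proof.* Let $p_k=\xi(s_*+kP)$. By (C1), every $p_k$ lies in $\mathcal N$. Put $a_k=\omega_{p_k}(\dot p_k)$. We have
$$
\dot p_{k+1}=D\Phi(p_k)\dot p_k+\dot\Phi(p_k).
$$
Lemma 5.1 and (4.4) give $\dot p_1\in\mathcal C_{p_1}$ and $a_1\ge\eta$. By induction, both terms on the right lie in the cone for $k\ge1$. Hence
$$
|\dot p_k|\asymp a_k,\qquad a_{k+1}^2\ge(4+2\|D\Phi(p_k)\|)a_k^2,\qquad a_k\ge\eta2^{k-1}.
$$
A second differentiation gives $|\ddot p_{k+1}|\le\|D\Phi(p_k)\||\ddot p_k|+C(1+|\dot p_k|)^2$. Therefore
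$$
\frac{|\ddot p_{k+1}|}{a_{k+1}^2}\le\frac12\frac{|\ddot p_k|}{a_k^2}+C,
\qquad
\frac{|\ddot p_k|}{a_k^2}\le C\big(1+2^{-k}e^{C\varsigma/\tau}\big).
$$

Take $k=\lfloor(T/\tau-s_*)/P\rfloor$. Fix $\varsigma$ so small that, for small $\tau$, we have $s_*\le T/(4\tau)$, $k\ge T/(2P\tau)$, and $e^{C\varsigma/\tau}\le2^{k/2}$.

Hold $k$ fixed when differentiating. The point $\xi(T/\tau)$ is obtained from $p_k$ by flowing for the time $T/\tau-s_*-kP\in[0,P)$. The first two derivatives of this time are at most $2^{k/2}=o(a_k)$. On the relevant compact set, the flow and $\ell$ have bounded derivatives, and their spatial differentials have bounded inverses. Thus $|\Gamma'(0)|\asymp a_k$ and $|\Gamma''(0)|\le Ca_k^2$. Together with (2.3), this proves (5.2) throughout $\mathcal O_\varsigma$. We may take $C\ge1$.

Let $\mathcal O$ be a ball with closure in $\mathcal O_\varsigma$. For small $\tau$, the bounds (5.2) then hold at every point of $I$. They give $|(1/|\Gamma'|)'|\le C$, so $|\Gamma'|\le\frac87|\Gamma'(0)|$ on $I$. Integrating the bound on $\Gamma''$ gives $|\Gamma'-\Gamma'(0)|\le\frac12|\Gamma'(0)|$ on $I$. Projection onto the direction of $\Gamma'(0)$ proves (5.3). ∎

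Now let the data have laws $\mathbb P_\theta^n$ satisfying
$$
\sup_A|\mathbb P_\theta^n(A)-\mathbb P_{\theta'}^n(A)|\le C'\sqrt n\,|\theta-\theta'|. \tag{5.4}
$$
This holds, for example, for $n$ independent $N(\theta,I)$ observations.

**Theorem 5.3 (The logarithmic barrier for all estimators).** Assume (5.4), and let $\Pi$ be any absolutely continuous probability measure on $\mathcal O$. There are $c,C>0$, independent of $\Pi$, such that the following hold.

1. If $\tau_n\log n\le c$, then every sequence of estimators $\widehat m_n$ and every $r>0$ satisfy
$$
\limsup_{n\to\infty}\int\mathbb P_\theta^n\big(|\widehat m_n-m_{\tau_n}^\theta(0)|\le r\big)\,\Pi(d\theta)\le Cr .
$$
2. If $\tau_n\log n\ge C$ and $\widehat\theta_n-\theta=O_{\mathbb P}(n^{-1/2})$, then the plug-in error tends to zero in probability, uniformly in time, for every $\theta\in\mathcal O$.

*Proof.* The second assertion follows from (2.3).

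For the first, it suffices to treat the uniform law on a closed box in $\mathcal O$ with one side parallel to $(H,0,0)$. Finite mixtures of these laws approximate $\Pi$ in total variation.

Tile each segment parallel to that side by successive intervals $I$ from Theorem 5.2. At most a length $e^{-c/\tau_n}$ is left over. On each interval, replace the law of the data by the law at the left endpoint. By (5.4), this changes probabilities by $O(\sqrt n\,e^{-c/\tau_n})=O(n^{-1/2})$.

For any fixed value of $\widehat m_n$, (5.3) shows that the set of $\vartheta\in I$ with $|\Gamma(\vartheta)-\widehat m_n|\le r$ has measure at most $32Cr|I|$. Fubini's theorem completes the proof. ∎

## 6. Time discretization

Euler's method feeds energy into a rapid rotation. By (4.5), its leading error acts like the parameter change $\vartheta=\Delta\Omega^2/2$, so it also lies in the expanding cone.

**Theorem 6.1 (Exponential mesh stiffness).** The set $\mathcal O$ in Theorem 5.2 can be chosen so that, for some $c,C,\tau_0>0$, every $\theta\in\mathcal O$ and $0<\tau\le\tau_0$ satisfy
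$$
\sup_{0\le t\le T}|m_{\tau,N}^\theta(t)-m_\tau^\theta(t)|\ge c\qquad\text{for all }1\le N\le e^{c/\tau}.
$$
For every $N$, the same error is at most $e^{C/\tau}/N$.

*Proof.* The upper bound follows from (2.3). For the lower bound, let $\Delta_0\in(0,1)$ be a small constant, chosen below. Euler's method commutes with our linear change of coordinates.

Suppose first that $\Delta>\Delta_0$. On $[s_*-1,s_*]$, the exact mean $\ell(\xi_0)$ decreases at a rate bounded away from zero. The discrete mean is constant on a subinterval of length $\Delta_0/2$. The error is therefore at least a constant multiple of $\Delta_0$. It remains to treat $e^{-c/\tau}\le\Delta\le\Delta_0$.

*Entry.* The timer of the polygon first reaches $R$ at a time $s_*^\Delta$. For small $\Delta_0$, it never exceeds $R$ afterwards. Parametrize the polygon by its own timer, as in Lemma 5.1. It then solves (5.1) with a defect bounded by a constant times
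$$
|\ell(\xi^\Delta(s))-\ell(\xi^\Delta(\underline s))|.
$$
This constant does not depend on $r$, $R$, or $\gamma$. For small $\Delta_0$, Lemma 4.2 applies. Enlarging $S_0$ if necessary, we find that the $\zeta$-component of the polygon, and of its most recent grid point, lies in the $r$-ball about $\zeta^*$ on $[S_0,S]$.

There the speed of $\zeta$ is $O(r)$, so the $\zeta$-coordinates contribute $O(r\Delta)$ to the defect. The timer is monotone, so its contribution has total integral $O(\Delta(1-\ell(R)))=O(r\Delta)$. Put
$$
d_k=\xi^\Delta(s_*^\Delta+kP)-p_k .
$$
Contraction gives
$$
|d_0|\le Ce^{-c_2(S-S_0)}+C_4r\Delta,
$$
with $C_4$ independent of $r$, $R$, and $\gamma$. We may require in Lemma 5.1 that $C_1C_4r\le\eta/2$. If $c$ is small, the first term is $o(\Delta)$. Hence $C_1|d_0|\le\eta\Delta$.

*Growth.* Let $f$ be the field in (2.2). The defect of the polygon is $-(s-\underline s)(Df\,f)(\xi^\Delta(s))+O(\Delta^2)$, and $s-\underline s$ has mean $\Delta/2$ on every full step. Partial steps contribute $O(\Delta^2)$. Variation of constants over a time $P$ gives
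$$
d_{k+1}=D\Phi(p_k)d_k+\tfrac12\Delta\,\mathcal R(p_k)+O(|d_k|^2+\Delta^2).
$$
By (4.5) and the entry bound, $2d_1/(\Delta\Omega^2)$ is within $3\eta$ of $\dot\Phi(p_0)$ when $\Delta_0$ is small. Thus (4.4) gives $d_1\in\mathcal C_{p_1}$ and $\omega_{p_1}(d_1)\ge\eta\Delta$. In the same way, $\frac12\Delta\mathcal R(p_k)+O(\Delta^2)$ always lies in $\mathcal C_{p_{k+1}}$.

The inequalities in (C2) are strict on a compact set. There is consequently $r_0>0$, independent of $\Delta_0$, with the following property. If $d_k\in\mathcal C_{p_k}$ and $|d_k|\le r_0$, then $D\Phi(p_k)d_k+O(|d_k|^2)$ lies in $\mathcal C_{p_{k+1}}$, and its $\omega$-value is at least $2\omega_{p_k}(d_k)$. It follows that
$$
|d_k|>r_0\quad\text{for some }k\le C+\log_2(1/\Delta). \tag{6.1}
$$
For small $c$ and $\tau$, this index satisfies $kP\le T/(4\tau)$.

*Conclusion.* Suppose that the policy error is at most a small constant $\delta$ at all times. On $[s_*-1,T/\tau]$, the exact orbit lies in a fixed compact set. Inverting $\ell$ gives $|\xi^\Delta(s)-\xi(s)|\le C(\delta+\Delta)$ there.

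Both timers descend to $R$ at speed at least $\gamma/2$, and neither returns above it. Hence $|s_*^\Delta-s_*|\le C(\delta+\Delta)$. Since $f$ is bounded, the index in (6.1) satisfies $|d_k|\le C(\delta+\Delta)$. This contradicts (6.1) when $\delta$ and $\Delta_0$ are small. ∎

## 7. Discussion

Worst-case and typical conditioning obey different graph criteria in the affine model. One positive cycle suffices for exponential sensitivity at a tie. Exponential sensitivity throughout an open set requires a negative cycle by Theorem 3.1, and it does occur by Theorem 5.2. For irreducible $K\ge0$, Corollary 3.2 shows that Wu's condition $N\tau^2\to\infty$ remains sufficient on average for the nonlinear equilibrium. Theorem 6.1 shows that no polynomial condition suffices for general $K$.

The dimension and constants in the construction are not explicit, and we do not characterize the signed graphs that support it. Openness refers to the parameters $(K,h,\varepsilon)$, not to arbitrary state-dependent perturbations. As in Wu's affine example, the rewards grow linearly, so the model lies outside the bounded class of [14, Section 4]. The mesh lower bound is proved only for the right-endpoint rule.

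## References

1. G. P. Andrade, R. Frongillo, and G. Piliouras, *Learning in matrix games can be arbitrarily complex*, COLT, 2021.
2. D. Angeli, M. W. Hirsch, and E. D. Sontag, *Attractors in coherent systems of differential equations*, J. Differential Equations, 246 (2009).
3. K. Funahashi and Y. Nakamura, *Approximation of dynamical systems by continuous time recurrent neural networks*, Neural Networks, 6 (1993).
4. Y.-J. Huang, X. Yu, and K. Zhang, *Policy iteration achieves regularized equilibrium under time inconsistency*, arXiv:2603.06145, 2026.
5. A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.
6. V. Kozlov and S. Vakulenko, *On chaos in Lotka–Volterra systems: an analytical approach*, Nonlinearity, 26 (2013).
7. S. P. Kuznetsov, *Example of a physical system with a hyperbolic attractor of the Smale–Williams type*, Phys. Rev. Lett., 95 (2005).
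8. M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks, 6 (1993).
9. J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.
10. Y. Sato, E. Akiyama, and J. D. Farmer, *Chaos in learning a simple two-person game*, Proc. Natl. Acad. Sci. USA, 99 (2002).
11. S. Smale, *Differentiable dynamical systems*, Bull. Amer. Math. Soc., 73 (1967).
12. W. Walter, *Differential and Integral Inequalities*, Springer, 1970.
13. Z. Wang, X. Yu, J. Zhang, and Z. Zhou, *Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization*, arXiv:2603.10321, 2026.
14. C.-H. Wu, *Feedback cycles in exploratory equilibria*, arXiv:2607.18128, 2026.
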